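# Speed Limits for Contraction-Based Control of Odeco Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction certificates reduce tracking control to convex feasibility problems. For polynomial systems with orthogonally decomposable (odeco) tensors, Mao, Dong, and Chen recently obtained such certificates with constant metrics. We determine how much faster a rate can be certified by an arbitrary $C^1$ control contraction metric, with no bound on its distortion. The region is a small modal box of radius $\rho$ around a generic preloaded equilibrium with controllable linearization. If the controllability index is $\nu\ge3$, the best rate for constant metrics has order $\rho^{-1/(\nu-2)}$. For tensors of order at least four, no state-dependent metric improves this order, whatever the input matrix. Quadratic systems are exceptional. When one input drives $n$ normalized quadratic modes equally, every rate can be certified on a fixed box if $n\le5$, while the best rate has order $\rho^{-2/(n-4)}$ if $n\ge6$. No input matrix raises the threshold five: the best rate of a quadratic odeco system is finite whenever $\nu\ge6$.

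## I. Introduction

Contraction theory studies the convergence of neighboring trajectories through the variational dynamics [2]. Its counterpart for design is the control contraction metric, which certifies exponential tracking of all reference trajectories at once [3]. Such a metric is also necessary for tracking under a smooth incremental Lyapunov hypothesis [4]. For feedback linearizable systems, the construction in [3] provides every rate. Much less is known about the rates available to other systems.

Odeco systems are a natural setting for this question, since their modes interact only through the inputs. Structure-preserving feedback with full actuation is studied in [5]. Mao, Dong, and Chen [1] allow general input matrices and synthesize constant metrics from vertex linear matrix inequalities (LMIs). They observe that two actuators certify arbitrarily large rates for three cubic modes. For uncontrolled systems, they also show that state-dependent metrics can attain any rate on suitable boxes, at the price of distortion. This suggests that state-dependent metrics might remove any rate limit of their LMIs.

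The closest earlier results do not decide the matter. Structural obstructions to quadratic stabilizability [6] concern constant metrics. The quadratic bracket obstructions of [8] concern small-time controllability when the linearization is uncontrollable. An abnormal extremal [7] carries a variation that no input can influence, but in a small box with distinct modal rates every such extremal has bounded duration. It therefore bounds only the distortion, much as in [1, Prop. 3(i)]. We know of no earlier rate bound in this situation that holds for all metrics.

This article proves such bounds and constructs metrics that match them. Let $\beta_c$ and $\beta_s$ be the best rates certified by constant and by state-dependent metrics on a box of small radius $\rho$. As in [1], a certificate must be valid for every feedforward input. Let $k$ be the tensor order and $\nu$ the controllability index. Call a single input *uniform* if it acts equally on all modes after the quadratic coefficients are normalized to one. At generic preloaded equilibria, we obtain the following orders.

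| Tensor and input matrix | $\beta_c$ | $\beta_s$ |
|---|---|---|
| $k\ge3$, $\nu\le2$ | $\infty$ | $\infty$ |
| $k\ge4$, any input matrix with $\nu\ge3$ | $\rho^{-1/(\nu-2)}$ | $\rho^{-1/(\nu-2)}$ |
| $k=3$, $\nu\ge3$, generic input matrix or one nonuniform input | $\rho^{-1/(\nu-2)}$ | $\rho^{-1/(\nu-2)}$ |
| $k=3$, one uniform input, $3\le n\le5$ | $\rho^{-1/(n-2)}$ | $\infty$ |
| $k=3$, one uniform input, $n\ge6$ | $\rho^{-1/(n-2)}$ | $\rho^{-2/(n-4)}$ |
| $k=3$, any input matrix with $\nu\ge6$ | $\rho^{-1/(\nu-2)}$ | finite |

The table covers every system with $k\ge4$ and every single-input system. All upper bounds come from one maximum principle, which combines many short abnormal extremals by polynomial interpolation.

Section II fixes the setting. Section III develops the maximum principle and the order-optimality of constant metrics. Section IV treats the quadratic exception, Section V revisits an example of [1], and Section VI concludes.

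## II. Preliminaries

Products, powers, and exponentials of vectors are entrywise, $\mathbf 1$ is the all-ones vector, and $xB=\operatorname{diag}(x)B$ for a vector $x$. We write $\|x\|_P^2=x^\top Px$. *Generic* means outside the zero set of a nonzero polynomial. Constants may depend on the system and its equilibrium, but not on $\rho$ or on the metric. The symbols $O(\cdot)$ and $\asymp$ refer to $\rho\to0$.

### A. Controlled Odeco Systems and Certified Rates

Consider an odeco system of order $k\ge3$ with a constant preload that makes $z_\star$ an equilibrium, as in [1, Sec. VI-C]. Its active modal coordinates satisfy
$$\dot z=f(z)+Bu,\qquad f_r(z)=\lambda_r\big(z_r^{k-1}-z_{\star r}^{k-1}\big),\quad r=1,\dots,n,\tag{1}$$
where $\lambda_r\ne0$ and $B\in\mathbb R^{n\times m}$ has no zero row. The Jacobian is $D(z)=\operatorname{diag}(d(z))$, with $d_r=(k-1)\lambda_rz_r^{k-2}$. We write $d'$ for the vector of derivatives $d_r'(z_r)$.

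We always assume that $D_\star=D(z_\star)$ has distinct diagonal entries, so $(D_\star,B)$ is controllable. Put
$$V=\operatorname{range}B,\qquad \zeta=(z-z_\star)/\rho,\qquad \Omega_\rho=\{z:\zeta\in[-1,1]^n\}.$$

**Definition 1.** A $C^1$ positive definite matrix function $W$ *certifies the rate* $\beta$ on $\Omega_\rho$ if
$$p^\top\big(-\partial_{f(z)+v}W+DW+WD+2\beta W\big)p\le0\tag{2}$$
for all $z\in\Omega_\rho$, $v\in V$, and $p\in V^\perp$. The supremum of the certified rates is $\beta_s(\rho)$. The supremum over constant $W$ is $\beta_c(\rho)$.

Condition (2) is the general dual condition for a control contraction metric [3, Eq. (9)], restricted to the box. By [1, Prop. 10], $\beta_c$ is the supremum of the rates for which the vertex LMIs of [1] are feasible.

A sufficient condition for (2) is that $M=W^{-1}$ is constant along $V$ and that, for some gain $K(z)$,
$$\dot M+(D-BK)^\top M+M(D-BK)\preceq-2\beta M.$$
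The law $u=u_d-K(z_d)(z-z_d)$ then makes the linearized tracking error decay at rate $\beta$ along every reference in the box. All our constructions are of this type, while our upper bounds assume only (2).

### B. The Controllability Index

For a set $S$ of modes, let $V_S$ be the coordinate projection of $V$ to $\mathbb R^S$. Let $\operatorname{rk}S=\dim V_S$, and let the columns of $B_S$ form a basis of $V_S$. Define $\nu$ as the least number of linearly independent sets into which the rows of $B$ can be partitioned.

By the matroid partition theorem [9], a family of rows can be partitioned into $j$ independent sets if and only if $|S|\le j\operatorname{rk}S$ for every subfamily $S$.

**Lemma 1.** For generic $z_\star$, the following statements hold.

(i) The matrix $[B,D_\star B,\dots,D_\star^{\nu-1}B]$ has rank $n$.

(ii) Let $1\le j<\nu$. Choose an inclusion-minimal $S$ with $|S|>j\operatorname{rk}S$, and put $\mu=\operatorname{rk}S$. Then $|S|=j\mu+1$, and all maximal minors of $[B_S,\dots,D_\star^{j-1}B_S]$ are nonzero. Hence its left kernel is spanned by a vector with no zero entry.

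*Proof.* Suppose that some rows of $B$ split into $j$ independent sets, and give $D$ a different constant value on each set. The projectors onto these sets are polynomials in $D$ of degree less than $j$. The corresponding rows of $[B,\dots,D^{j-1}B]$ are therefore independent. A minor witnessing this is a nonzero polynomial in $d$, hence in $z_\star$. This proves (i).

In (ii), $S$ exists by the partition theorem. Minimality gives $|S|-1\le j\mu$ and shows that every $S\setminus\{r\}$ splits into $j$ independent sets. The same argument applies to each of these sets. ∎

In particular, $\nu$ is the controllability index at a generic equilibrium.

## III. Contraction Rates of Odeco Systems

### A. Constant Metrics

We begin with the classical Gramian design. The estimate of its smallest eigenvalue follows Seidman [10].

**Proposition 1.** Suppose that the rank condition of Lemma 1(i) holds and $\rho$ is small. If $\nu\le2$, then $\beta_c(\rho)=\infty$. If $\nu\ge3$, then $\beta_c(\rho)\ge c\rho^{-1/(\nu-2)}$ for some $c>0$.

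*Proof.* For large $\beta$, let
$$W=\int_0^\infty e^{-4\beta t}e^{-D_\star t}BB^\top e^{-D_\star t}\,dt.$$
Then $D_\star W+WD_\star+4\beta W=BB^\top$ and $W\preceq C\beta^{-1}I$.

Let $p$ be a unit vector. By the rank condition, the Taylor polynomial of degree $\nu-1$ of $s\mapsto B^\top e^{-D_\star s/\beta}p$ has norm at least $c\beta^{1-\nu}$ in $L^2[0,1]$. The remainder is $O(\beta^{-\nu})$. Hence $W\succeq c\beta^{1-2\nu}I$, and
$$\|W^{-1/2}(D-D_\star)W^{1/2}\|\le C\rho\beta^{\nu-1}\quad\text{on }\Omega_\rho.$$
It follows that
$$DW+WD+2\beta W-BB^\top\preceq2\beta\,(C\rho\beta^{\nu-2}-1)W,$$
which proves both claims. ∎

### B. A Maximum Principle for State-Dependent Metrics

Lemmas 2–4 hold for any decoupled polynomial drift that vanishes at $z_\star$ and has distinct rates there.

Condition (2) has two consequences. First, since $v$ is unbounded, the norm $\|\cdot\|_{W(z)}$ on $V^\perp$ does not change when $z$ moves along $V$. Second,
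$$p\in V^\perp\setminus\{0\},\quad \dot z\in f(z)+V,\quad \dot p=-Dp\quad\Longrightarrow\quad \frac{d}{dt}\log\|p\|_W\ge\beta.\tag{3}$$

We apply (3) to a family of covectors with a parameter $\theta\in\mathbb R^l$. A clock $t$ runs on a circle $\mathbb T$. A *fiber* is a set $\{t\}\times(z+V)\times\mathbb R^l$ with $z\in\Omega_\rho$, and distances in fibers are measured in the variables $(\zeta,\theta)$.

**Lemma 2.** Let $r_0>0$. Let $\chi$, $\psi\ge0$, and $p\in V^\perp$ be $C^1$ functions of $(t,z,\theta)$ on the union of the fibers. Assume the following.

(a) On each fiber, $\chi$ is constant and $p$ is a polynomial of degree at most $1/r_0$.

(b) The function $\psi$ has compact support in $\mathbb T\times\operatorname{int}\Omega_\rho\times\{|\theta|\le1/r_0\}$.

(c) Some fiber has $\chi>0$, and every such fiber contains a ball of radius $r_0$ on which $\psi\ge r_0$.

(d) Wherever $\chi\psi>0$, we have $p\ne0$, and a velocity $(1,\dot z,\dot\theta)$ is given for which $\dot z\in f(z)+V$ and $\dot p=-Dp$.

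If the rate $\beta$ is certified on $\Omega_\rho$, then at some point with $\chi\psi>0$,
$$\beta\le-\dot\chi/\chi+C_0|\dot\psi|,\tag{4}$$
where $C_0$ depends only on $r_0$, $n$, and $l$.

*Proof.* Put $h=\|p\|_{W(z)}$, and consider a point at which $\chi\psi h$ attains its maximum, which is positive. This point also maximizes $\psi h$ on its fiber. Hence $h$ is at most $\psi h/r_0$, evaluated at this point, throughout the ball in (c).

On this fiber, $h$ is one fixed norm of a polynomial map. Lagrange interpolation on a grid inside the ball expresses the value of $p$ at the maximizer as a combination of its values on the grid. The absolute values of the coefficients have sum at most some $C_1(r_0,n,l)$. The triangle inequality gives $h\le C_1\psi h/r_0$. Thus $\psi\ge r_0/C_1$ at the maximizer.

The derivative of $\log(\chi\psi h)$ along the given velocity vanishes there. Together with (3), this gives (4). ∎

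The interpolation constant is the same for every norm. This is why the distortion of $W$ does not enter (4). The next lemma supplies cutoffs that keep the maximizer inside the box.

**Lemma 3.** (i) Let $\bar\zeta$ be a smooth periodic, possibly constant, solution of $\dot\zeta\in D_\star\zeta+V$. Let $\mathcal U\subseteq(-1,1)^n$ be an open set containing its orbit. There are smooth functions $\chi_0(t,\zeta)$ and $\psi_0(t,\zeta)\ge0$, independent of $\rho$, with these properties:

- $\chi_0$ is constant along $V$ and positive somewhere, and $\psi_0$ has compact support in $\mathbb T\times\mathcal U$.
- Each set $\{t\}\times(\zeta+V)$ with $\chi_0>0$ contains a ball of a fixed radius on which $\psi_0=1$.
- For small $\rho$ and every input, $\dot\chi_0\ge-\chi_0$ on the support of $\psi_0$.

(ii) Let $v\in V$. Suppose that a subspace $H$ contains $D_\star v,\dots,D_\star^{j-1}v$, while $D_\star^jv$ and $D_\star^{j+1}v$ are independent modulo $H$. Then there is a periodic solution in $(-1,1)^n$ with $D_\star\bar\zeta(t)\notin H$ for all $t$.

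*Proof.* For (i), choose $K$ and $P\succ0$ with $(D_\star-BK)^\top P+P(D_\star-BK)\preceq-2I$. Let $\pi$ be the $P$-orthogonal projection with kernel $V$. Then $y^\top PD_\star y\le-|y|^2$ on the range of $\pi$. Set
$$\chi_0=R^2-\|\pi(\zeta-\bar\zeta(t))\|_P^2.$$

For small $R$, the compact set of points $(t,\bar\zeta(t)+y)$ with $y\in\operatorname{range}\pi$ and $\|y\|_P\le R$ lies in $\mathbb T\times\mathcal U$. It meets every set $\{t\}\times(\zeta+V)$ with $\chi_0>0$. On it, the linearized dynamics give $\dot\chi_0+\chi_0\ge2|y|^2+\chi_0>0$. Take $\psi_0$ equal to one near this set and supported where $\dot\chi_0+\chi_0$ remains positive. The nonlinear terms change $\dot\chi_0$ by $O(\rho)$.

For (ii), take a small multiple of $\operatorname{Re}\big(e^{\mathrm i\omega t}(\mathrm i\omega-D_\star)^{-1}v\big)$. We have
$$D_\star(\mathrm i\omega-D_\star)^{-1}v=\sum_{i\ge1}(\mathrm i\omega)^{-i}D_\star^iv.$$
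For large $\omega$, the real and imaginary parts of this vector are independent modulo $H$. ∎

### C. Order-Optimality of Constant Metrics

The matrix in (5) below is the generalized Legendre–Clebsch form of singular control theory [7].

**Lemma 4.** Let $\nu\ge3$, and let $S$ be a set of $(\nu-1)\mu+1$ modes of rank $\mu$. Suppose that $[B_S,\dots,D_\star^{\nu-2}B_S]$ has full column rank, and let $p_\star$ be a unit vector in its left kernel. If
$$\det\big(B_S^\top\operatorname{diag}(d'(z_\star)p_\star)B_S\big)\ne0,\tag{5}$$
then $\beta_s(\rho)=O(\rho^{-1/(\nu-2)})$.

*Proof.* Put $\tau=\rho^{1/(\nu-2)}$, $T(z)=[B_S,DB_S,\dots,D^{\nu-2}B_S,p_\star]$, and $J(z)=\det T(z)/\det T(z_\star)$. Define a covector $p$ supported on $S$ by
$$T^\top p=J\cdot(0,\,0,\,\tau^{\nu-3}\theta_2,\,\dots,\,\tau\theta_{\nu-2},\,\theta_{\nu-1}).$$
The last block is a scalar and the others lie in $\mathbb R^\mu$. For $\nu=3$, the right-hand side is $J\cdot(0,0,\theta_2)$. By Cramer's rule, $p$ is polynomial in $(z,\theta)$.

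Let $\psi_1(\theta)$ be a fixed bump function with small support around $(0,\dots,0,1)$. On its support, $p$ is close to $p_\star$ for small $\rho$.

Write $c_j=B_S^\top D^jp$. Then $c_0=c_1=0$, and $c_j=O(\tau^{\nu-1-j})$ for $2\le j\le\nu-1$. The equation $\dot p=-Dp$ gives $\dot c_0=-c_1=0$ and
$$\dot c_j=-c_{j+1}+jB_S^\top\big(d^{\,j-1}d'\,p\,\dot z\big),\qquad j\ge1.$$
By (5), we can choose the input so that $\dot c_1=0$ and $\dot z=O(\tau^{\nu-3})$. Since $(z,\theta)$ are coordinates on the manifold $c_0=c_1=0$, this defines a velocity as in Lemma 2(d).

For $2\le j\le\nu-2$, the displayed equation gives $\dot c_j=O(\tau^{\nu-2-j})$, so $\dot\theta_j=O(1/\tau)$. Also $\dot\theta_{\nu-1}=O(1)$ and $\dot\zeta=\dot z/\rho=O(1/\tau)$.

Apply Lemma 3(i) with $\bar\zeta=0$, and then Lemma 2 with $\chi=\chi_0$ and $\psi=\psi_0\psi_1$. This gives $\beta\le1+O(1/\tau)$. ∎

**Proposition 2.** Fix $B$ with $\nu\ge3$, and let $z_\star$ be generic.

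(i) For every $k\ge3$, $\beta_c(\rho)\asymp\rho^{-1/(\nu-2)}$.

(ii) If $k\ge4$, then also $\beta_s(\rho)\asymp\rho^{-1/(\nu-2)}$.

(iii) If $k=3$, the conclusion of (ii) holds for generic $B$. It also holds for a single column $B=b$ whenever the numbers $\lambda_rb_r$ are not all equal.

*Proof.* Proposition 1 gives the lower bounds. For the upper bounds, take $S$ from Lemma 1(ii) with $j=\nu-1$. The left kernel is spanned by the vector $p(d)$ of signed maximal minors, whose entries are nonzero polynomials. By the Cauchy–Binet formula, (5) is equivalent to
$$\sum_{I\subseteq S,\ |I|=\mu}\det(B_{S,I})^2\prod_{r\in I}d_r'\,p_r(d)\ne0,\tag{6}$$
where $B_{S,I}$ consists of the rows of $B_S$ in $I$.

Let $k\ge4$. In the term indexed by $I$, every exponent of $z_{\star r}$ is congruent to $-1$ modulo $k-2$ if $r\in I$, and to $0$ otherwise. Different terms therefore have no monomial in common, and some term is nonzero. Thus (6) holds generically, which proves (i) and (ii) for $k\ge4$.

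Let $k=3$. The drifts
$$\tilde f_r=d_r(z_\star)(z_r-z_{\star r})\pm\lambda_r(z_r-z_{\star r})^2$$
all have the same set of Jacobians on $\Omega_\rho$, and hence the same $\beta_c$. Choose the signs so that $\pm\lambda_rp_r>0$ on $S$. The matrix in (5) is then positive definite, and Lemma 4 applied to $\tilde f$ proves (i).

For generic $B$, we may take any $S$ of size $(\nu-1)m+1$, with $B_S$ the corresponding rows of $B$. Changing the sign of a row changes the sign of the corresponding entry of the kernel vector. So the matrix in (5) is positive definite for some $B$, and the sum in (6) is a nonzero polynomial in $(B,z_\star)$.

For a single column, we may take $p_rb_r=\prod_{i\ne r}(d_r-d_i)^{-1}$. Condition (5) becomes
$$\sum_r\frac{d_r'\,b_r}{\prod_{i\ne r}(d_r-d_i)}\ne0.\tag{7}$$
For $k=3$ we have $d_r'=2\lambda_r$. The sum then has a pole along $d_r=d_i$ whenever $\lambda_rb_r\ne\lambda_ib_i$, so it is generically nonzero. ∎

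For $k\ge4$ and generic equilibria, the vertex LMIs of [1] thus lose at most a constant factor on small boxes against all control contraction metrics.

## IV. The Quadratic Case

Let $k=3$. Replacing $z_r$ by $\lambda_rz_r$ puts (1) in the form
$$\dot z=z^2-E+Bu,\qquad E=z_\star^2,\qquad D=2\operatorname{diag}(z).$$
The image of $\Omega_\rho$ lies between two cubes with radii proportional to $\rho$, so the results below transfer to the original coordinates. The single input left out of Proposition 2 is now, up to scale, the uniform input $B=\mathbf 1$.

### A. Fast Contraction with a Uniform Input

Let $B=\mathbf 1$, and define
$$X_0=\mathbf 1,\qquad X_{2i+1}(z)=E^iz,\qquad X_{2i+2}(z)=E^i(z^2+E),\qquad i\ge0.$$
Each $X_j(z_\star)$ is a positive multiple of $z_\star^j$. Hence $X_0,\dots,X_{n-1}$ form a basis near $z_\star$.

For a vector $X$ that moves with the state, write $\nabla X=2zX-\dot X$. Direct computation gives
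$$\nabla X_0=2X_1,\qquad\nabla X_{2i+1}=X_{2i+2}-uE^i,\qquad\nabla X_{2i+2}=4X_{2i+3}-2uX_{2i+1},\tag{8}$$
$$2E^i=X_{2i}(z)-E^{i-1}f(z),\qquad i\ge1.\tag{9}$$

To obtain a basis that is constant along $V$, put $s=z_1-z_{\star1}$, $y=z-s\mathbf 1$, and $Y_j=X_j(y)$. With $\sigma=-2sz_{\star1}$, we have $\dot y=f(y)+2sy+\sigma\mathbf 1$, and therefore
$$\begin{aligned}\nabla Y_0&=2Y_1+2sY_0,\\ \nabla Y_{2i+1}&=Y_{2i+2}-\sigma E^i,\\ \nabla Y_{2i+2}&=4Y_{2i+3}-2\sigma Y_{2i+1}-2sE^if(y).\end{aligned}\tag{10}$$

Let $\gamma$ be the last coordinate of $f(y)$ in the basis $Y_0,\dots,Y_{n-1}$. It is constant along $V$, and both $\gamma$ and $\dot\gamma$ are $O(\rho)$ on $\Omega_\rho$. For five modes, $\gamma$ will be the only obstacle to high gain. The next lemma shows that no reference can stay in the box while keeping $\gamma$ bounded away from zero.

**Lemma 5.** Let $n=5$ and let $\rho$ be small. There are smooth functions $h_+$ and $h_-$ on $\Omega_\rho$, constant along $V$, such that $\dot h_\pm\ge|\gamma|$ wherever $\pm\gamma\ge0$.

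*Proof.* Let $\Delta(z)=\det[\mathbf 1,z,z^2,E,Ez]$. This polynomial is constant along $V$ and homogeneous of degree four. By Cramer's rule, $\gamma$ is a nonvanishing smooth multiple of $\Delta$.

Write $z=\kappa\hat z+s'\mathbf 1$, where $\hat z$ agrees with $z_\star$ in its first two entries. Then $\kappa=1+O(\rho)$, and $\hat z$ is constant along $V$. Reducing the dynamics modulo $\operatorname{span}(\mathbf 1,\hat z)$ gives
$$\kappa\dot{\hat z}=F+(\kappa^2-1)G,\qquad F=\hat z^2-E,\qquad G=(\hat z-z_{\star1}\mathbf 1)(\hat z-z_{\star2}\mathbf 1).$$
This is a system in the last three entries of $\hat z$. With $\kappa^2-1$ regarded as the input, its linearization is controllable.

The bracket $[G,F]$ equals $2E\hat z$ plus a linear combination of $\hat z$, $\hat z^2$, and $E$. Consequently, the three-dimensional determinant $\det(F,G,[G,F])$ is a nonzero constant multiple of $\Delta(\hat z)$.

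We next choose local coordinates centered at $z_\star$. Take independent first integrals $x_2,x_3$ of $G$ with $[G,F]x_2\ne0$, and set $x_1=Fx_2$. Since $Gx_1\ne0$, these are coordinates. Expand
$$Fx_3=\varphi_0(x_2,x_3)+x_1\varphi_1(x_2,x_3)+O(x_1^2),$$
and replace $x_3$ by a first integral of $\partial_2+\varphi_1\partial_3$. This gives
$$\Phi:=Fx_3=\varphi(x_2,x_3)+O(x_1^2).$$
Controllability implies $\partial_2\varphi(0)\ne0$. We make it positive by choosing the sign of $x_3$.

In these coordinates, $\det(F,G,[G,F])$ is a nonvanishing multiple of
$$\tilde\gamma=\Phi-x_1\partial_1\Phi=\varphi+O(x_1^2).$$
Hence $\tilde\gamma$ is a nonvanishing smooth multiple of $\gamma$.

Let a prime denote $\kappa\,d/dt$. Both $x_1$ and $x_1'$ are $O(\rho)$, so
$$x_3'=\tilde\gamma+O(x_1^2),\qquad (x_1\varphi)'=x_1'\varphi+x_1^2\partial_2\varphi+x_1\Phi\,\partial_3\varphi\ge cx_1^2-C\rho|\tilde\gamma|.$$
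For a large constant $C'$ and small $\rho$, it follows that $(\pm x_3+C'x_1\varphi)'\ge|\tilde\gamma|/2$ wherever $\pm\tilde\gamma\ge0$. Rescale these two functions, and exchange them if $\gamma$ and $\tilde\gamma$ have opposite signs. ∎

The construction below combines the usual high-gain scaling [11] with a scalar weight that converts metric variation into contraction, as the weights of [1, Prop. 2] do.

**Proposition 3.** Let $k=3$, let the input be uniform, and let $\rho$ be small. If $n\le5$, then $\beta_s(\rho)=\infty$. If $n\ge6$, then $\beta_s(\rho)\ge c\rho^{-2/(n-4)}$ for some $c>0$.

*Proof.* Write $\delta z=\sum_j\xi_jY_j$. The variational dynamics become $\dot\xi=A(z)\xi+e_0\delta u$, where column $j$ of $A$ contains the coordinates of $\nabla Y_j$.

By (9) and (10), $A$ is bounded and its subdiagonal is $(2,1,4,1,4,\dots)+O(\rho^2)$. The entries below the subdiagonal vanish in columns $0$ and $1$, and are $O(\rho^2)$ elsewhere. For $n\le4$ they all vanish. For $n=5$ only $A_{42}=-2s\gamma$ remains.

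Let $A_0$ have subdiagonal $(2,1,4,1,4,\dots)$ and zeros elsewhere. Since $(A_0,e_0)$ is controllable, there are $K_0$ and $P\succ0$ with
$$(A_0-e_0K_0)^\top P+P(A_0-e_0K_0)\preceq-4P.$$
For a smooth function $\ell(y)\ge1$, put $\hat\xi_j=\ell^j\xi_j$ and $\delta u=-\ell K_0\hat\xi$. Then $\dot{\hat\xi}=\ell(A_0-e_0K_0+R)\hat\xi$, where
$$\|R\|\le C\Big(\rho^2+\frac1\ell+\frac{|\dot\ell|}{\ell^2}+\max_{i\ge j+2}\ell^{\,i-j-1}|A_{ij}|\Big).\tag{11}$$
When this bound is below a fixed constant, $\|\hat\xi\|_P$ contracts at the pointwise rate $\ell$. For $n\le4$, any large constant $\ell$ is admissible. For $n\ge6$, the last term is $O(\rho^2\ell^{n-4})$, so $\ell=c\rho^{-2/(n-4)}$ is admissible.

For $n=5$, take $\ell=(\gamma^2+\eta^2)^{-1/2}$ with $0<\eta\le\rho$. Then $1/\ell=O(\rho)$, $|\dot\ell|/\ell^2\le|\dot\gamma|$, and $\ell|A_{42}|\le2\rho$. Thus (11) is $O(\rho)$, uniformly in $\eta$. Fix a small $\rho$.

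Given $\beta>0$ and $\epsilon>0$, take $\eta\le\min\{\rho,\,e^{-2/\epsilon}/(4\beta)\}$. Since $\int dx/x$ diverges logarithmically, there is a smooth function $\vartheta:\mathbb R\to[0,1]$ with
$$\vartheta=0\text{ on }(-\infty,\eta],\qquad\vartheta=1\text{ on }[1/(4\beta),\infty),\qquad0\le\vartheta'(x)\le\epsilon/x\ \text{ for }x>0.$$
Using Lemma 5, define
$$\phi=4\beta^2\big(\vartheta(\gamma)h_++\vartheta(-\gamma)h_-\big).$$
We have $\vartheta'(|\gamma|)\le\sqrt2\,\epsilon\ell$. The norm $e^{-\phi}\|\hat\xi\|_P$ therefore contracts at the pointwise rate
$$\ell+\dot\phi\ge(1-C\beta^2\epsilon)\,\ell+4\beta^2\vartheta(|\gamma|)\,|\gamma|.$$
Choose $\epsilon$ so that $C\beta^2\epsilon\le1/2$. The first term is then at least $\beta$ where $|\gamma|\le1/(4\beta)$, and the second is at least $\beta$ elsewhere. Hence every $\beta$ is certified on the same box. ∎

Feedback linearization does not explain the cases $n=4,5$. The first three vectors of the controllability flag span the same distribution as $X_0,X_1,X_2$. This distribution is not involutive, because $[X_1,X_2]=f$ generically lies outside it.

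### B. The Sharp Rate Beyond Five Modes

For five modes, the admissible gain $1/|\gamma|$ is not integrable across $\gamma=0$. For more modes, the corresponding singularity is integrable, and this leads to a finite limit.

**Proposition 4.** Let $k=3$, let the input be uniform, and let $n\ge6$. Then $\beta_s(\rho)\asymp\rho^{-2/(n-4)}$.

*Proof.* By Proposition 3, only the upper bound remains.

*Step 1: the reference orbit.* Let $\alpha_j(z)$ be the coordinates of $f(z)/\rho$ in the basis $X_j(z)$. Let $\alpha_j^0(\zeta)$ be those of $D_\star\zeta$ in the basis $X_j(z_\star)$, and put $g=\gamma/\rho$. As $C^1$ functions of $\zeta$, we have $\alpha_j=\alpha_j^0+O(\rho)$ and $g=\alpha_{n-1}^0+O(\rho)$.

Hence $\dot g=g_1+O(\rho)$, where $g_1(\zeta)=\alpha^0_{n-1}(D_\star\zeta)$. The linear function $g_1$ is a positive multiple of $\alpha^0_{n-2}$ plus a multiple of $\alpha^0_{n-1}$, and it vanishes on $V$.

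Lemma 3(ii), with $H$ spanned by $X_0(z_\star),\dots,X_{n-3}(z_\star)$, gives an orbit on which $(\alpha^0_{n-2},\alpha^0_{n-1})\ne0$. Thus there are a neighborhood $\mathcal U$ of the orbit and $\epsilon_0>0$ such that, on $\mathcal U$ and for small $\rho$,
$$|g|\le\epsilon_0\quad\Longrightarrow\quad|\alpha_{n-2}|\ge\epsilon_0\ \text{ and }\ g_1\dot g\ge\epsilon_0.\tag{12}$$
Take $\chi_0,\psi_0$ from Lemma 3(i).

By (9), $X_j(z)\in Y_j+\mathbb RY_{j-1}+O(\rho^2)$ for $j\ge1$. Also $f(z)-f(y)=2sY_1+s^2Y_0$. Comparing last coordinates gives
$$\alpha_{n-1}=g+O(\rho^2).\tag{13}$$

*Step 2: the covectors.* Put
$$\tau_0=\rho^{2/(n-5)},\qquad\hat g=(g^2+\tau_0^2)^{1/2},\qquad\tau=(\rho^2\hat g)^{1/(n-4)}.$$
Then $\rho^2\le\tau_0\le\tau\le\hat g$, and $\tau$ is small and constant on fibers. With $J=\det[X_0,\dots,X_{n-1}]$, define $p$ through $c_j=\langle p,X_j(z)\rangle$ by
$$c_0=\dots=c_3=0,\qquad c_j=J\tau^{n-1-j}\theta_j\quad(4\le j\le n-1).$$
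By Cramer's rule, $p$ is a polynomial of bounded degree on each fiber. Moreover,
$$\langle p,f\rangle=J\rho\hat g\,\mathcal H,\qquad\mathcal H=\hat g^{-1}\sum_{j=4}^{n-1}\tau^{n-1-j}\alpha_j\theta_j.$$

By (13), the coefficients of the linear form $\mathcal H$ in $\theta$ are bounded. Fix a large constant $C_1$. On a fiber with $|g|\ge C_1\tau_0$, (13) bounds the coefficient of $\theta_{n-1}$ away from zero. On the other fibers, $\tau/\hat g$ is bounded below, and (12) bounds the coefficient of $\theta_{n-2}$ away from zero on $\mathcal U$. This coordinate exists because $n\ge6$.

Let $\psi=\psi_0\psi_1(\theta)\psi_2(\mathcal H)$ with fixed cutoffs. Here $\psi_1$ has compact support and equals one on $|\theta|\le2$. The cutoff $\psi_2$ vanishes near zero and equals one outside a sufficiently small interval. Then conditions (b) and (c) of Lemma 2 hold with $r_0$ independent of $\rho$.

*Step 3: the velocity.* The equation $\dot p=-Dp$ means $\dot c_j=-\langle p,\nabla X_j\rangle$. By (8) and (9), $\dot c_0=\dot c_1=\dot c_2=0$ for every input. We obtain $\dot c_3=0$ by choosing
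$$u=-\frac{2c_4}{\langle p,f\rangle}=O\Big(\frac{\tau^{n-5}}{\rho\hat g}\Big)=O(\rho/\tau)\quad\text{on the support of }\psi.$$
This defines the velocity required in Lemma 2(d).

For $4\le j\le n-1$, using $c_n=O(1)$ and $\rho^2\le\tau^{n-5}$, we get
$$|\dot c_j|\le C\big(|c_{j+1}|+|u||c_{j-1}|+|u|\rho\big)=O(\tau^{n-2-j}).$$
The logarithmic derivatives of $J$, $\hat g$, and $\tau$ are $O(1/\tau)$. Hence $\dot\theta$ and $\dot\zeta$ are $O(1/\tau)$. Since $\frac d{dt}\langle p,f\rangle=2uc_1=0$, the same holds for $\dot{\mathcal H}$. Therefore $C_0|\dot\psi|\le C_2/\tau$ for some constant $C_2$.

*Step 4: averaging across $g=0$.* Regard $\tau$ as a function of $g$, and set
$$\chi=\chi_0e^\phi,\qquad\phi=\frac{C_2}{\epsilon_0}\,g_1\int_0^g\frac{dx}{\tau(x)}.$$
The integral is $O(\rho^{-2/(n-4)})$ because $1/(n-4)<1$. Since $\dot g_1=O(1)$, Lemma 2 yields a point at which
$$\beta\le1+\frac{C_2}{\tau}\Big(1-\frac{g_1\dot g}{\epsilon_0}\Big)+O(\rho^{-2/(n-4)}).$$
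If $|g|\le\epsilon_0$, the middle term is nonpositive by (12). Otherwise it is $O(\rho^{-2/(n-4)})$. ∎

### C. Arbitrary Input Matrices

With several inputs, the form in (5) can degenerate in many ways. We show that none of them permits unbounded rates once $\nu\ge6$.

The first tool is a form of a known fact about toric varieties: dual defect forces a Cayley structure [12]. See [13] for real configurations. We include the classical contact-locus argument in the form needed here.

**Lemma 6.** Let $\mathcal K\subseteq\mathbb R^S$ be a subspace. Let $q\in\mathcal K^\perp$ maximize the rank of the form $(x,x')\mapsto\langle q,xx'\rangle$ on $\mathcal K$, and let $\mathcal K_0$ be the kernel of this form. For each $x\in\mathcal K_0$, the indicator of every nonzero level set of $x$ lies in $\mathcal K$.

*Proof.* Consider $\Gamma(v,\tilde q)=\tilde qe^{-v}$ on $\mathcal K\times\mathcal K^\perp$. Its differential has image $e^{-v}(\mathcal K^\perp+\tilde q\mathcal K)$. At $(0,q)$ this image is $\mathcal K_0^\perp$, and maximality makes the rank locally constant.

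The function $\Sigma=\langle\tilde q,\mathbf 1\rangle$ satisfies $d\Sigma=\langle e^v,d\Gamma\rangle$. By the constant rank theorem, it factors locally through $\Gamma$. Along the level set of $\Gamma$ through $(0,q)$, the functional $\langle e^v,\cdot\rangle$ therefore has a fixed restriction to $\mathcal K_0^\perp$. Thus $e^v\in\mathbf 1+\mathcal K_0$ on this level set.

The tangent space of the level set at $(0,q)$ is $\{(x,qx):x\in\mathcal K_0\}$, so $e^v$ covers a neighborhood of $\mathbf 1$ in $\mathbf 1+\mathcal K_0$. Hence $\log(\mathbf 1+tx)\in\mathcal K$ for $x\in\mathcal K_0$ and small $t$. It follows that $x^j\in\mathcal K$ for all $j\ge1$, and interpolation gives the indicators. ∎

**Proposition 5.** Let $k=3$, and fix any $B$ with $\nu\ge6$. For generic $z_\star$, we have $\beta_s(\rho)<\infty$ for every $\rho>0$.

*Proof.* Since $\beta_s$ is nonincreasing, it suffices to treat small $\rho$. Take $S$ from Lemma 1(ii) with $j=5$. All covectors will be supported on $S$, and inputs in $V_S$ are lifted to $V$ by a fixed linear map. We therefore restrict vectors to $S$ and write $V,B$ for $V_S,B_S$, except when applying Lemmas 2 and 3.

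*Step 1: regular covectors.* Define the symmetric operator $\mathcal L(q)$ on $V$ by $\langle\mathcal L(q)x,x'\rangle=\langle q,xx'\rangle$. Call $p\in V^\perp$ *regular* if $\mathcal L(p)$ has the largest rank attained on $V^\perp$, and put $\mathcal K=\ker\mathcal L(p)$.

For regular $p$ and any $q\in V^\perp$, the Schur complement of $\mathcal L(p+tq)$ on $\mathcal K$ vanishes for small $t$. Its first two Taylor coefficients give
$$xx'\in V,\qquad\langle\mathcal L(q)x',\mathcal L(p)^+\mathcal L(q)x\rangle=0\qquad(x,x'\in\mathcal K),\tag{14}$$
where $+$ denotes the pseudoinverse.

For $\theta=(a,b,w)\in V\times V\times\mathbb R^S$, define
$$Q=\big[B,\ zB,\ (z^2+E-a)B,\ (4z(E-a)+b)B\big],$$
$$p=\big(\det(Q^\top Q)I-Q\operatorname{adj}(Q^\top Q)Q^\top\big)w.$$
This $p$ is polynomial in $(z,\theta)$ and satisfies $Q^\top p=0$. Call $(z,\theta)$ *good* if $Q$ has full column rank, $p$ is nonzero and regular, and the form $\langle pz^2,xx'\rangle$ is nondegenerate on $\mathcal K$. The good points form an open set.

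*Step 2: velocities at good points.* The equation $Q^\top p=0$ says that the vectors
$$q_0=p,\quad q_1=pz,\quad q_2=p(z^2+E-a),\quad q_3=p(4z(E-a)+b)$$
lie in $V^\perp$. For $x\in\mathcal K$, set
$$\dot z=z^2-E+a+x,\qquad\dot p=-2zp,\qquad\dot a=b+\tilde x,\qquad\tilde x=2\mathcal L(p)^+\mathcal L(pz)x.$$
Differentiation gives
$$\dot q_0=-2q_1,\qquad\dot q_1=-q_2+px,\qquad\dot q_2=-q_3+p(2zx-\tilde x),$$
$$\dot q_3=R+p\big(4x(E-a)-4z\tilde x+\dot b\big),$$
where $R$ does not depend on $x$ or $\dot b$. The first three derivatives lie in $V^\perp$. For $\dot q_2$ this uses (14), which puts $\mathcal L(pz)x$ in the range of $\mathcal L(p)$.

For $x'\in\mathcal K$, (14) and $q_2\perp xx'$ give
$$\langle\dot q_3,x'\rangle=\langle R,x'\rangle-4\langle pz^2,xx'\rangle.$$
At a good point we can therefore choose $x$ so that $\dot q_3\perp\mathcal K$, and then $\dot b\in V$ so that $\dot q_3\perp V$.

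The resulting velocity is tangent to the manifold $Q^\top p=0$. The map $(z,a,b,w)\mapsto(z,a,b,p)$ is a submersion onto this manifold, so a suitable $\dot w$ exists. All these choices can be made bounded on compact sets of good points.

*Step 3: typical covectors.* Call a regular $p$ *typical* if $\mathcal K$ contains no indicator of a nonempty proper subset of $S$. If such an indicator $\iota$, of a set $S'$, lies in $\mathcal K$, then $p\perp\iota V$. This is a proper linear condition on $V^\perp$. Indeed, $\iota V\subseteq V$ would imply $\operatorname{rk}S=\operatorname{rk}S'+\operatorname{rk}(S\setminus S')$, contradicting the minimality of $S$. Hence generic elements of $V^\perp$ are typical.

Let $N(z)=(V+zV+z^2V+z^3V)^\perp$. By Lemma 1(ii), for generic $z$ this sum is direct and $N(z)$ contains a vector $p$ with no zero entry. The derivative of
$$z\mapsto\big(B^\top(pz),B^\top(pz^2),B^\top(pz^3)\big)$$
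is $[B,2zB,3z^2B]^\top\operatorname{diag}(p)$, which is surjective. By the implicit function theorem, every element of $V^\perp$ near $p$ lies in $N(z')$ for some $z'$ near $z$. A nonzero polynomial on $V^\perp$ thus cannot vanish on all these spaces. Consequently, for generic $z_\star$, typical covectors are dense in $N=N(z_\star)$.

We claim that if $p$ is typical and $\langle p,\eta\rangle\ne0$, then for some $a_0\in V$,
$$\langle p(\eta+a_0),xx'\rangle\ \text{ is nondegenerate on }\mathcal K.\tag{15}$$
Take $q\in\mathcal K^\perp$ as in Lemma 6. Since $p$ is typical, the kernel of the form of $q$ lies in $\operatorname{span}(\mathbf 1)$. The form of $p\eta$ is nonzero at $(\mathbf 1,\mathbf 1)$, so the form of $p\eta+tq$ is nondegenerate on $\mathcal K$ for large $t$. Finally, $\mathcal K^\perp=V^\perp+pV$, and $V^\perp$ contributes nothing on $\mathcal K$ by (14). This proves (15).

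*Step 4: good points along an orbit.* The direct sum $V+\dots+z_\star^4V$ has dimension $|S|-1$. By controllability, it omits $z_\star^5v$ for some $v\in V$. The vectors $z_\star^4v$ and $z_\star^5v$ are then independent modulo $N^\perp$. Lemma 3 gives $\chi_0,\psi_0$ such that $D_\star\zeta\not\perp N$ on the support of $\psi_0$.

Fix $\zeta_0$ in the projection of this support, and put $\eta=D_\star\zeta_0$. Choose a typical $p_0\in N$ with $\langle p_0,\eta\rangle\ne0$. Choose $w$ with $p(z_\star,0,0,w)=p_0$, and $a_0$ as in (15).

Consider $z=z_\star+\rho\zeta$ and $\theta=(\rho a_0,0,w)$ as $(\zeta,\rho)\to(\zeta_0,0)$. Then $p\to p_0$, so $p$ is regular and its kernel $\mathcal K$ converges to that of $p_0$. For $x,x'\in\mathcal K$, the relation $q_2\perp xx'$ reads
$$2\langle pz^2,xx'\rangle=\langle p(f(z)+a),xx'\rangle=\rho\,\langle p(\eta+a_0+o(1)),xx'\rangle.$$
By (15), these points are good for $\zeta$ near $\zeta_0$ and small $\rho>0$.

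By compactness, for each small $\rho$ every $\zeta$ in the projected support has a good $\theta$. Fix such a $\rho$. A finite sum $\psi_1$ of bump functions supported in the good set makes $\chi=\chi_0$ and $\psi=\psi_0\psi_1$ satisfy the hypotheses of Lemma 2. The velocities are bounded on the support of $\psi$, so (4) bounds every certified rate. ∎

At generic equilibria, the largest controllability index compatible with unbounded rates is therefore exactly five for $k=3$ and exactly two for $k\ge4$. For constant metrics it is two in both cases.

## V. Example

The feedback example of [1, Sec. VI-C] has $k=4$, $\lambda=(0.15,-0.30,-0.55)$, and $z_\star=\mathbf 1$. The rows of its input matrix are $(1,0)$, $(0,1)$, and $(1,1)$. Thus $\nu=2$, in agreement with the unbounded rates observed there.

Suppose instead that both actuators receive the same command, so that $b=(1,1,2)^\top$ and $\nu=3$. At the equilibrium, $d=(0.45,-0.9,-1.65)$ and $d'=2d$. The sum in (7) equals
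$$\frac{2d_3}{(d_3-d_1)(d_3-d_2)}=-\frac{44}{21}\ne0.$$
Proposition 1 and Lemma 4 give $\beta_c(\rho)\asymp\beta_s(\rho)\asymp1/\rho$. The poles of the linearization can still be placed arbitrarily, but no metric certifies arbitrarily fast tracking on any box around the equilibrium.

## VI. Conclusion

On small boxes around generic equilibria, the constant-metric synthesis of [1] is order-optimal among all control contraction metrics for odeco tensors of order at least four. For quadratic systems with a uniform input, state-dependent metrics remove the rate limit up to five modes and improve its exponent beyond that. No input matrix of controllability index six or more removes the limit.

For quadratic systems with several inputs in special position, we have not determined the exact exponent, nor which matrices with $3\le\nu\le5$ admit unbounded rates. The least distortion needed for a given rate with five modes also remains open.
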